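# The Cost of Small Thresholds in XOR-Based Approximate Model Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model counter ApproxMC runs a core counter $t$ times, and each run enumerates up to $\mathsf{thresh}$ models per cell. Lei, Takisaka, Peng and Xiao minimize $t\times\mathsf{thresh}$ within one correctness proof for $\mathsf{thresh}\ge2$. They leave open the extension to $\mathsf{thresh}=1$, the value used by ApproxMC7. This paper determines the necessary number of runs up to a constant factor, for dense XOR hashing and for every estimator that sees only the truncated cell counts of independent runs. Let the tolerance be $\varepsilon\le1/2$, let the failure probability be $\delta\le1/5$, and put $L=\log_2(1/\varepsilon)$. The optimal $t$ has order $\varepsilon^{-2}\log(1/\delta)$ times $2^{\sqrt{2L}}/\sqrt L$ for threshold one, times $\sqrt L$ for threshold two, and times $1/\mathsf{thresh}$ for $3\le\mathsf{thresh}\le\varepsilon^{-2}$. Thus thresholds one and two support every tolerance, but both lose an unbounded factor as $\varepsilon\to0$, whatever rounding or aggregation rule is used.

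## 1 Introduction

The *model counting problem* asks for the number $N$ of satisfying assignments of a propositional formula. Since it is $\#\mathsf P$-complete, one often settles for an *$(\varepsilon,\delta)$-correct* answer: a number that lies in $[N/(1+\varepsilon),(1+\varepsilon)N]$ with probability at least $1-\delta$.

The standard algorithm for this task is ApproxMC [5]. Its core counter adds random XOR constraints until fewer than $\mathsf{thresh}$ models remain, and scales up the remaining count. ApproxMC6 [19] rounds this estimate and returns the median of $t$ independent runs. Lei et al. [14] treat the choice of these parameters as an optimization problem, with $t\times\mathsf{thresh}$ as a proxy for the number of SAT calls. Their counter FlexMC uses the best parameters that a symbolic version of the ApproxMC6 proof can certify.

**A problem of concern: the smallest thresholds.** That optimum is relative to one proof, one rounding rule, the median, and the range $\mathsf{thresh}\ge2$. The last restriction matters. With $\mathsf{thresh}=1$ no enumeration is needed, and ApproxMC7 [16] uses this value to outperform ApproxMC6 when $\varepsilon>1$. Lei et al. name the inclusion of ApproxMC7 in their framework as future work.

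There was also reason to expect threshold one to be competitive for small $\varepsilon$. Ge et al. [10] derive that $O(\varepsilon^{-2})$ such runs suffice for fixed $\delta$. They assume, and state as unproved, that an XOR cell is empty with the same probability as a fully random cell. We ask what the smallest thresholds can achieve without that assumption, when the estimator and its analysis are arbitrary.

**Contribution.** We answer this for dense XOR hashing and estimators that see only the truncated counts of independent runs. For $\varepsilon\le1/2$, $\delta\le1/5$ and $L=\log_2(1/\varepsilon)$, the worst-case optimum is as follows (Theorem 3.1).

| $\mathsf{thresh}$ | order of the least $t\times\mathsf{thresh}$ |
|---|---|
| $1$ | $\varepsilon^{-2}\log(1/\delta)\cdot2^{\sqrt{2L}}/\sqrt L$ |
| $2$ | $\varepsilon^{-2}\log(1/\delta)\cdot\sqrt L$ |
| $3,\dots,\lfloor\varepsilon^{-2}\rfloor$ | $\varepsilon^{-2}\log(1/\delta)$ |

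The first two rows are the main results. The third is a baseline proved by standard arguments.

- Threshold one admits a correct counter with $\varepsilon^{-2-o(1)}\log(1/\delta)$ runs. Truncated inclusion–exclusion, the usual rigorous argument, gives exponent $3$ from pairwise independence and $5/2$ from three-wise independence.
- The remaining overhead is necessary, and it grows faster than every power of $\log(1/\varepsilon)$. No estimator on these runs attains the rate derived in [10].
- Threshold two, the smallest value admitted in [14], also loses an unbounded factor. Both penalties disappear at threshold three.

The separations are asymptotic in $\varepsilon$. They do not rank thresholds at a fixed tolerance such as $0.8$, or in the range $\varepsilon>1$.

## 2 Preliminaries

**Runs and Counters.** We identify a CNF formula with its solution set $S\subseteq\mathbb F_2^n$, which can be any subset. We write $N=|S|$ and $T=\mathsf{thresh}$, a positive integer. The symbol $\log$ denotes the binary logarithm.

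A *run* draws an infinite sequence of independent, uniformly random affine functions $\mathbb F_2^n\to\mathbb F_2$. The *cell at level $m$* is the common zero set of the first $m$ functions, and $X_m$ is the number of points of $S$ in it. The *transcript* of the run is $(\min\{X_m,T\})_{m\ge0}$. Its *stopping level* is $M=\min\{m:X_m<T\}$.

**Definition 2.1 ($T$-counter).** A *$T$-counter with $t$ runs* is a possibly randomized function of $n,\varepsilon,\delta$ and the transcripts of $t$ independent runs. Let $t_T(\varepsilon,\delta)$ be the least $t$ for which some $T$-counter is $(\varepsilon,\delta)$-correct on every formula.

With dense XOR hashing, this covers ApproxMC6 and FlexMC under all parameter values, as well as the threshold-one core of ApproxMC7. A $T$-counter does not inspect or rewrite the formula, and it does not use the enumerated models themselves. Our upper bounds may use levels beyond $n$.

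**The Cell Polynomial.** Let $\operatorname{rk}B$ be the largest size of an affinely independent subset of $B$. The cell at level $m$ contains $B$ with probability $2^{-m\operatorname{rk}B}$. Writing $u=1-y$ throughout, we get

$$\mathsf E[y^{X_m}]=P_S(2^{-m},y),\qquad P_S(z,y)=\sum_{B\subseteq S}(-u)^{|B|}z^{\operatorname{rk}B}.\tag{1}$$

Put $G(z)=P_S(z,0)$ and $H(z)=\partial_yP_S(z,0)$. At $z=2^{-m}$ these are $\Pr[X_m=0]$ and $\Pr[X_m=1]$.

The points of an affinely independent set are hashed independently, so its polynomial is $(1-zu)^N$. We measure the deviation from this case by

$$\Lambda_S(z,y)=\ln\frac{P_S(z,y)}{(1-zu)^N},$$

using the principal logarithm where the ratio is positive or close to $1$. Any three distinct points of $\mathbb F_2^n$ are affinely independent. Hence **$\Lambda_S$ is divisible by $z^3$** as a power series.

The *direct sum* $S_1\oplus S_2$ consists of the points $(1,0,v,0)$ with $v\in S_1$ and $(0,1,0,v)$ with $v\in S_2$. The two parts are hashed independently, so $P$ is multiplicative and $\Lambda$ is additive.

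**The Two-Point Method.** If $S,\tilde S$ have transcript distributions $p,\tilde p$, let $d(S,\tilde S)=\sum(\sqrt p-\sqrt{\tilde p})^2$. Their *affinity* is $\sum\sqrt{p\tilde p}=1-d/2$. We recall Le Cam's argument.

Suppose $|\tilde S|\ge(1+3\varepsilon)|S|>0$ and $\varepsilon\le1/2$, and pad both sets with zero coordinates to a common $n$. The two intervals of correct answers are disjoint, so a correct counter distinguishes the sets with both errors at most $\delta$. By Cauchy–Schwarz, the affinity of $t$ runs satisfies

$$(1-d/2)^t\le2\sqrt\delta,\qquad\text{and so}\qquad t\ge\frac{\ln(1/(4\delta))}{2d}\quad\text{if }d\le1.\tag{2}$$

## 3 Parameter Decision as an Estimation Problem

Once the estimator is unrestricted, the parameter decision problem takes the following form.

> **Key Problem.** For each threshold $T$, how large is $t_T(\varepsilon,\delta)$?

**Theorem 3.1 (optimal number of runs).** *Let $0<\varepsilon\le1/2$, $0<\delta\le1/5$ and $L=\log(1/\varepsilon)$. With absolute implied constants,*

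$$t_T(\varepsilon,\delta)=\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon^2}\right)\times\begin{cases}2^{\sqrt{2L}}/\sqrt L&\text{if }T=1,\\ \sqrt L&\text{if }T=2,\\ 1/T&\text{if }3\le T\le\varepsilon^{-2}.\end{cases}$$

*Moreover, $T\cdot t_T(\varepsilon,\delta)=\Omega(\varepsilon^{-2}\log(1/\delta))$ for every $T$.*

In the reduced problem of [14], take $a_U=1/(1+\varepsilon/2)$ and let $\mathsf{thresh}$ be a large constant times $\varepsilon^{-2}$. Both error bounds are then at most $1/4$, so the optimum of that problem is $O(\varepsilon^{-2}\log(1/\delta))$. This gives the following.

**Corollary 3.2 (limits of parameter decision).** *In the range of Theorem 3.1, no correct $T$-counter improves the optimum of [14] by more than an absolute constant factor. For $T\in\{1,2\}$, every correct $T$-counter is worse by a factor that tends to infinity as $\varepsilon\to0$.*

We give an informal overview of the proof. The count $N$ is the slope of the polynomial $1-G$ at zero, and runs sample $G$ at the points $2^{-m}$. Extrapolating from $k$ consecutive levels leaves a relative bias of about $2^{-k^2/2}/k!$. This forces $k\approx\sqrt{2L}-\frac12\log L$. Reaching that depth costs relative variance $2^k$ for threshold one, but only $k$ for threshold two.

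For the lower bound at threshold one, we build two sets of different sizes whose values of $G$ almost agree at every level down to that depth. All runs use the same formula, so the agreement must hold for two individual sets, and a mixture of instances would not do. We obtain it from unions of nested subspaces, for which $\Lambda$ is approximately an exponential sum with adjustable coefficients. A fixed-point argument then removes the approximation error.

## 4 Upper Bounds by Extrapolation

For $T\le2$, define the following statistics of one run:

$$Z_m=2^m\,\mathbf 1[M>m]\quad(T=1),\qquad Z_m=2^MX_M\,\mathbf 1[M\le m]\quad(T=2).$$

Given integers $m_0\ge0$ and $k\ge1$, put $z_j=2^{-m_0-j}$ for $0\le j<k$, and let

$$Z=\sum_{j<k}\gamma_jZ_{m_0+j},\qquad\gamma_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.$$

These are the weights of Richardson extrapolation to $z=0$. For $T\ge3$, simply let $Z=2^MX_M$.

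**Lemma 4.1 (bias and variance).** *Let $N\ge1$.*

*(a) If $T\le2$ and $N\le2^{m_0}\le256N$, then $|\mathsf EZ-N|\le eN\,2^{-k(k-1)/2}/k!$. Moreover, $\mathsf EZ^2=O(2^kN^2)$ for $T=1$, and $\mathsf EZ^2=O(kN^2)$ for $T=2$.*

*(b) If $T\ge3$, then $\mathsf EZ=N$ and $\operatorname{Var}Z\le11N^2/T$.*

Our counter finds $m_0$ from a few pilot runs. It then returns a median of means of $Z$ over fresh runs.

**Proposition 4.2.** *With $k=\sqrt{2L}-\frac12\log L+O(1)$, this counter attains the upper bounds of Theorem 3.1.*

Both proofs are given in Appendix A.1.

## 5 Lower Bounds in Two Steps

### 5.1 Sets with Adjustable Cell Statistics

**Definition 5.1 (flag set).** Take linear spaces $V_1\supsetneq\dots\supsetneq V_r\supsetneq V_{r+1}=\{0\}$ over $\mathbb F_2$ and integers $0=N_0\le N_1\le\dots\le N_r=N$. For each $j$, arrange $N_j-N_{j-1}$ points into *blocks of type $j$*. These are as many full copies of $V_j$ as possible, followed by at most one initial segment of $V_j$ in a fixed order. If $B_1,B_2,\dots$ are all the blocks, the *flag set* is $\bigcup_i\{e_i\}\times B_i$, where the $e_i$ are distinct unit vectors.

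Let $\varphi(v)=e^v-1-v$.

**Lemma 5.2 (expansion).** *Let $S$ be a flag set.*

*(a) Let $z,y$ be complex with $|y|\le1$. Put $\chi=1$ if $y=0$, and $\chi=4$ otherwise. If $\zeta=|V_1||z|e^{\chi N|z|/2}$ is below a suitable absolute constant, then*

$$\Lambda_S(z,y)=\sum_{j=1}^r|V_j\setminus V_{j+1}|\,z\,\varphi(N_jzu^2/2)+O(\zeta^2)=O(\zeta).$$

*(b) If $z=2^{-m}$ and $|V_1|z\le1/4$, then adding one point of any type changes $\Lambda_S(z,0)$ by at most $4z$.*

For the next two lemmas and Proposition 5.5, $\varepsilon$ is below an absolute constant and $K=\lceil4\sqrt L\rceil$. The letter $C$ denotes absolute constants that may change between occurrences. We rescale by $z=2^{-D}x$ and regard $\Lambda,G,H$ as functions of $x$. The integer $D$ is chosen last and is sufficiently large. In these arguments, $o(1)$ refers to $D\to\infty$ with everything else fixed.

Let $\mathbb D=\{x\in\mathbb C:|x|\le3/2\}$ and $\|g\|=\max_{\mathbb D}|g|$. Call $g$ *admissible* if it is analytic on $\mathbb D$, real on the real axis, and zero at $0$. For $c\in\mathbb R^r$, put

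$$g_c(x)=\sum_{j=1}^rc_j(e^{jx/20}-1).$$

**Lemma 5.3 (realizing exponential sums).** *There is an absolute constant $C_0$ with the following property. Let $r\le2K$, and let $\kappa\le C_0^{-K}$ be a power of two. There are flag sets $\Gamma(c)$, indexed by $c\in[-\kappa^3,\kappa^3]^r$, with common spaces $V_j$ and $|V_1|=\kappa^22^D$, such that*

$$\left|\Lambda_{\Gamma(c)}(x,y)-\Lambda_{\Gamma(0)}(x,y)-x^2u^2g_c(xu^2)\right|\le C^K\kappa^4|x|^3\qquad(x\in\mathbb D,\ |y|\le1).$$

*Each $\Gamma(c)$ has at most $K2^D$ points. It arises from $\Gamma(0)$ by adding or removing at most $C^K\kappa2^D$ points.*

**Lemma 5.4 (interpolation).** *Let $T\in\{1,2\}$ and $r=TK$. For admissible $g$, there is a unique $c=\mathcal I(g)\in\mathbb R^r$ such that $R=g-g_c$ vanishes to order at least $T$ at $1,\frac12,\dots,2^{1-K}$. The map $\mathcal I$ is linear, and $\|c\|_\infty\le C^K\|g\|$. At every $x=2^{-i}$ with $i\ge0$, we have $|R(x)|\le\varepsilon^7\|g\|x$. If $T=2$, we also have $|R'(x)|\le\varepsilon^7\|g\|$ there.*

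The proofs are given in Appendices A.2 and A.3.

### 5.2 Hard Pairs of Formulas

**Proposition 5.5 (thresholds one and two).** *For each $T\in\{1,2\}$ and all sufficiently small $\varepsilon$, there are nonempty sets with $|\tilde S|\ge(1+3\varepsilon)|S|$ and*

$$d(S,\tilde S)=\begin{cases}O\big(\varepsilon^2\sqrt L\,2^{-\sqrt{2L}}\big)&\text{if }T=1,\\ O\big(\varepsilon^2/\sqrt L\big)&\text{if }T=2.\end{cases}$$

For $T=1$, the size difference is hidden until a level that few runs reach. For $T=2$, it is revealed in $k=\Theta(\sqrt L)$ equal steps, each contributing $O(\varepsilon^2/k^2)$ to $d$. The proof occupies Appendices A.4–A.6.

**Proposition 5.6 (all thresholds).** *For $\varepsilon\le1/2$, $\delta\le1/5$ and every $T$, we have $T\cdot t_T(\varepsilon,\delta)\ge\ln(1/(4\delta))/(16\varepsilon^2)$.*

The proof is in Appendix A.7. Proposition 5.5 and (2) give the first two lower bounds of Theorem 3.1 when $\varepsilon$ is below an absolute constant. For the remaining $\varepsilon$, the quantity $L$ is bounded and Proposition 5.6 suffices. That proposition also gives the other lower bounds. With Proposition 4.2, this proves Theorem 3.1.

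## 6 Related Works

Counters that only test XOR cells for satisfiability include MBound [11], STAC [10] and ApproxMC7 [16]. They provide, respectively, one-sided bounds, a guarantee under an independence assumption, and a guarantee for $\varepsilon>1$. To our knowledge, neither of the first two rates in Theorem 3.1 was known. The oracle lower bound of [4] permits general queries and concerns the dependence on $n$.

For $T=1$, the stopping level is essentially a LogLog register [8]. Theorem 3.1 therefore also gives the number of such registers needed when each has its own affine hash function. Bar-Yossef et al. obtain the rate $\varepsilon^{-3}$ for distinct counting with pairwise independence [2], and $\varepsilon^{-2}$ from emptiness tests with $O(\log(1/\varepsilon))$-wise independence [1]. Pavan et al. [15] transfer the latter algorithm to model counting. Our lower bound shows that XOR hashing cannot replace the stronger hash family at the same cost. The estimator we use for $T\ge3$ is adaptive sampling, analyzed under ideal hashing by Flajolet [9].

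Several of our tools are classical. The link between empty cells and the characteristic polynomial of a matroid is due to Crapo and Rota [7]. Polynomial estimators with matching indistinguishability bounds are familiar from sampling problems; see Wu and Yang [18]. The fixed-point argument for nearly continuous maps goes back to Klee [13]. Unions of parallel flats appear as examples in the study of affine subspace statistics [6]. Recent work on linear hashing bounds maximum and single-bucket loads [12, 3], which is a different question from what those loads reveal about $N$.

## 7 Conclusion

For dense XOR hashing and $\varepsilon\le1/2$, we determined the order of the number of independent core runs needed at each threshold up to $\varepsilon^{-2}$. Extending the parameter space of FlexMC to threshold one is possible, but it cannot pay off as $\varepsilon\to0$, even with a new estimator. Three is the least threshold that attains the optimal order. The leading constants, and the tolerances at which the best threshold changes, remain open.

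## Appendix A: Proofs

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

We use the Whitney–Rota broken-circuit theorem [17]. For a loopless matroid on $N$ ordered elements, the coefficient of $z^s$ in $\sum_B(-1)^{|B|}z^{\operatorname{rk}B}$ is $(-1)^s$ times the number of $s$-sets containing no broken circuit. In particular, the constant term is $1$, and the coefficient of $z^s$ has modulus at most $\binom Ns$.

*Proof of Lemma 4.1(a).* For $T=1$ we have $\mathsf EZ_m=Q(2^{-m})$ with $Q=(1-G)/z$. For $T=2$, a lone point survives each further constraint with probability $1/2$. Hence

$$\Pr[X_m=1]=\sum_{j\le m}2^{j-m}\Pr[M=j,\ X_j=1],$$

and $\mathsf EZ_m=Q(2^{-m})$ with

$$Q(z)=\frac{H(z)}z=\sum_{v\in S}\ \sum_{B\subseteq S\setminus\{v\}}(-1)^{|B|}z^{\operatorname{rk}(B\cup\{v\})-1}.$$

The affine matroid of $S$ and its single-point contractions are loopless. In both cases, therefore, $Q(0)=N$ and the coefficient of $z^s$ in $Q$ has modulus at most $N^{s+1}/s!$. Since $Nz_0\le1$, we get $|Q^{(k)}|\le eN^{k+1}$ on $[0,z_0]$. The Lagrange remainder formula gives

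$$|\mathsf EZ-N|\le\frac{eN^{k+1}}{k!}\prod_jz_j\le\frac{eN\,2^{-k(k-1)/2}}{k!}.$$

Next,

$$|\gamma_j|\le\prod_{a\ge1}(1-2^{-a})^{-1}\prod_{a=1}^{k-1-j}(2^a-1)^{-1}.$$

Thus $\sum_j|\gamma_j|=O(1)$, and $\mathsf EZ^2=O(\max_j\mathsf EZ_{m_0+j}^2)$. Let $m<m_0+k$. For $T=1$ we have $\mathsf EZ_m^2\le2^mN=O(2^kN^2)$. For $T=2$, pairwise independence gives $\Pr[X_{j-1}\ge2]\le2N^24^{-j}$, so

$$\mathsf EZ_m^2\le1+\sum_{j=1}^m\min\{4^j,2N^2\}=O(kN^2).$$

*Proof of Lemma 4.1(b).* The sequence $2^mX_m$ is a martingale starting at $N$. By pairwise independence, its next increment has conditional variance $4^mX_m$. Stopped at $M$, its total variance is $\sum_m4^m\,\mathsf E[X_m\mathbf 1[X_m\ge T]]$.

Put $\mu=N2^{-m}$. A term with $\mu\ge T$ is at most $N^2/\mu$, and these terms sum to at most $2N^2/T$. Three-wise independence gives $\mathsf E[X_m(X_m-1)(X_m-2)]\le\mu^3$. So a term with $\mu<T$ is at most $N^2\mu/((T-1)(T-2))$, and these terms sum to at most $9N^2/T$. The stopped martingale is thus bounded in mean square. Since $M<\infty$ almost surely, both claims follow. ∎

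*Proof of Proposition 4.2.* The case $N=0$ is detected at level $0$, so assume $N\ge1$.

For $T\le2$, Markov's inequality gives $\Pr[2^M>16N]\le1/8$. Chebyshev's inequality, with $\operatorname{Var}X_m\le\mathsf EX_m$, gives $\Pr[2^M<N/16]\le1/8$. Let $m_0$ be four plus the median of $M$ over $O(\log(1/\delta))$ pilot runs. Then $N\le2^{m_0}\le256N$ with probability at least $1-\delta/2$.

Let $k$ be least with $k!\,2^{k(k-1)/2}\ge11/\varepsilon$, so that the bias is at most $\varepsilon N/4$. The logarithm of the left side is $k^2/2+k\log k+O(k)$. Hence $k=\sqrt{2L}-\frac12\log L+O(1)$.

For any $T$, suppose $\operatorname{Var}Z\le VN^2$. A mean of $\lceil64V/\varepsilon^2\rceil$ copies of $Z$ is within $\varepsilon N/2$ of $N$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ such means fails with probability at most $\delta/2$. Substituting the values of $V$ from Lemma 4.1 completes the proof. ∎

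### A.2 Proof of Lemma 5.2

At level $m$, the hash value of $(e_i,v)$ is $o_i+Av$. Here $A:V_1\to\mathbb F_2^m$ is a uniform linear map, and the offsets $o_i$ are uniform and independent of each other and of $A$. Conditioning on $U=\ker A$ gives

$$P_S(z,y)=\sum_{U\le V_1}\pi_U\prod_i(1-z\psi_i),\tag{3}$$

where

$$\pi_U=z^{\dim U}\prod_{a=0}^{\dim V_1-\dim U-1}(1-2^az),\qquad\psi_i=\sum_{Q\in V_1/U}\big(1-y^{|Q\cap B_i|}\big).$$

Both sides of (3) are polynomials, so it holds for all complex $z$.

(a) Put $\lambda=|V_1||z|$ and $\nu=N|z|$, and note that $\lambda(1+\nu)\le2\zeta$. Since $|\psi_i|\le2|B_i|$,

$$\frac{\prod_i(1-z\psi_i)}{(1-zu)^N}=\exp\Big(z\big(Nu-\sum_i\psi_i\big)-\frac{z^2}2\big(\sum_i\psi_i^2-Nu^2\big)+O(\lambda^2\nu)\Big).$$

The quadratic term in the exponent is $O(\lambda\nu)$. The partial blocks contain at most $2|V_1|$ points in total. Write $d_j=|V_j\setminus V_{j+1}|$. We split the contributions to $P_S/(1-zu)^N$ by the dimension of $U$.

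*Dimension zero.* Here $\psi_i=u|B_i|$, so the linear term vanishes. Also,

$$\sum_i|B_i|^2-N=\sum_j(N_j-N_{j-1})(|V_j|-1)+O(|V_1|^2)=\sum_jd_jN_j+O(|V_1|^2).$$

Since $\pi_U=1-z\sum_jd_j+O(\lambda^2)$, the contribution is

$$1-\sum_jd_jz\,(1+N_jzu^2/2)+O(\zeta^2).$$

*Dimension one.* Let $U=\{0,v\}$ with $v\in V_j\setminus V_{j+1}$. Full blocks of type at most $j$ split into pairs, and blocks of larger type split into singletons. A pair contributes $2u-(1-y^2)=u^2$ to $Nu-\sum_i\psi_i$, and a singleton contributes zero. The linear term is therefore $N_jzu^2/2+O(\lambda)$. Since $\pi_U=z(1+O(\lambda))$ and $|u|^2\le\chi$, these kernels contribute

$$\sum_jd_jz\,e^{N_jzu^2/2}+O(\zeta^2).$$

*Dimension at least two.* There are at most $|V_1|^a$ subspaces of dimension $a$, so these kernels have $\sum|\pi_U|=O(\lambda^2)$. Moreover $|Nu-\sum_i\psi_i|\le\chi N$; for $y=0$ this holds because $0\le\sum_i\psi_i\le N$. The contribution is $O(\lambda^2e^{\chi\nu})=O(\zeta^2)$.

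The total is $1+\sum_jd_jz\,\varphi(N_jzu^2/2)+O(\zeta^2)$, and the sum has modulus at most $\zeta$. Taking logarithms proves (a).

(b) Now the $\pi_U$ are probabilities, and every factor $1-z\psi_i$ is at least $3/4$. Adding a point lowers one factor, possibly a new factor equal to $1$, by $0$ or $z$. So $\ln G$ and $N\ln(1-z)$ each decrease by an amount in $[0,4z]$. ∎

### A.3 Proofs of Lemmas 5.3 and 5.4

*Proof of Lemma 5.3.* Take $|V_j|=\kappa^22^{D+1-j}$ for $j\le r$, and put $w_j=2^{-D}|V_j\setminus V_{j+1}|\ge\kappa^22^{-r}$. Define $\Gamma(c)$ by

$$N_j=\lfloor2^D(j/10+s_j)\rfloor,\qquad s_j=2c_j/w_j.$$

We have $|s_j|\le2^{r+1}\kappa<1/20$. So the $N_j$ are nondecreasing, and the two claims about numbers of points hold.

For $x\in\mathbb D$ and $|y|\le1$ we have $\zeta\le C^K\kappa^2$, which is small if $C_0$ is large. Lemma 5.2(a) gives

$$\Lambda_{\Gamma(c)}=x\sum_jw_j\,\varphi\big((j/10+s_j)xu^2/2\big)+O(C^K\kappa^4),$$

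where the $o(1)$ error from the floors has been absorbed. Expand in the $s_j$. The linear term is $x^2u^2g_c(xu^2)$, and the remainder is at most $C^K\sum_jw_js_j^2\le C^K\kappa^4$. The total error in the lemma is analytic and divisible by $x^3$, so the maximum principle supplies the factor $|x|^3$. ∎

*Proof of Lemma 5.4.* Put $Y=e^{x/20}$. The functions $g_c$ are exactly the real polynomials in $Y$ of degree at most $r$ that vanish at $Y=1$. Thus $\mathcal I$ is Hermite interpolation at $r+1$ points of $[1,1.06]$, counted with multiplicity. This gives existence, uniqueness and linearity.

The function $g(20\ln Y)$ is analytic and bounded by $\|g\|$ on $|Y-1|\le0.07$. Cauchy's formula bounds its divided differences at these points by $C^K\|g\|$. Newton's interpolation formula then gives $\|c\|_\infty\le C^K\|g\|$, and so $\|R\|\le C^K\|g\|$.

Divide $R$ by $x\prod_{i=0}^{K-1}(x-2^{-i})^T$. Each linear factor has modulus at least $1/2$ on the boundary of $\mathbb D$, so the quotient has norm at most $C^K\|g\|$. For complex $|x|\le2^{1-K}$ we have $|x-2^{-i}|\le2^{1-i}$ for each $i<K$. Since $K^2\ge16L$, it follows that

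$$|R(x)|\le C^K2^{-K(K-1)/2}\|g\||x|\le\tfrac12\varepsilon^7\|g\||x|.$$

This bounds $R(2^{-i})$ for $i\ge K$. Cauchy's estimate on the circle of radius $2^{-i}$ about $2^{-i}$ bounds $R'(2^{-i})$. For $i<K$, the quantities in question vanish. ∎

### A.4 Proof of Proposition 5.5: Common Setup

In each case we choose a power of two $W$, a dyadic rational $\theta\in[3\varepsilon W,4\varepsilon W]$, and two sets $\Sigma,\tilde\Sigma$ with at most $W2^{D-1}$ points. We obtain $S$ and $\tilde S$ from them by adding affinely independent direct summands, so that

$$|S|=W2^D,\qquad|\tilde S|=(W+\theta)2^D.$$

Each added summand has at least $W2^{D-1}$ points. Let $\Delta=\Lambda_{\tilde\Sigma}-\Lambda_\Sigma$. At the level $m$ with $x=2^{D-m}$, define

$$\begin{aligned}\alpha(x)&=\ln(\tilde G/G)=-\theta x+\Delta(x,0)+O(\theta x^22^{-D}),\\ \beta(x)&=\tilde H/\tilde G-H/G=\theta x+\partial_y\Delta(x,0)+O(\theta x^22^{-D}).\end{aligned}\tag{4}$$

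These expansions follow from $P_{\tilde S}/P_S=(1-zu)^{\theta2^D}e^\Delta$.

For $T\le2$, the distribution of the transcript given $(M,X_M)$ does not depend on the set. So $d$ can be computed from $p(m,j)=\Pr[M=m,\ X_m=j]$. For $m\ge1$,

$$\begin{aligned}T=1:&\quad p(m,0)=G(x)-G(2x);\\ T=2:&\quad p(m,0)=G(x)-G(2x)-\tfrac12H(2x),\qquad p(m,1)=H(x)-\tfrac12H(2x).\end{aligned}\tag{5}$$

Let $\mu=Wx$ be the mean cell count of $S$. We claim that

$$p(m,j)=\Omega\big(\Pr[X_m=j]\,\min\{1,\mu\}^{T-j}\big)\quad(j<T),\qquad H(x)\ge\mu G(x)/2.\tag{6}$$

For the first bound, condition on the $j$ points of $S$ in the cell at level $m$. Every other point of the independent summand lies in the previous cell independently, with probability $z/(1-z)$. If at least $T-j$ of them do, then $M=m$, and this has probability $\Omega(\min\{1,\mu\}^{T-j})$. For the second bound, count only the outcomes whose single point belongs to the independent summand.

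We bound each term of $d$ either by $(\tilde p-p)^2/p$ or by $p+\tilde p$.

### A.5 Proof of Proposition 5.5 for $T=1$

In this subsection $y=0$, and we omit it. We choose three absolute constants in order: a small power of two $\tau$, a large integer $C_1$, and a large integer $C_2$. Put

$$\kappa=2^{-C_1K},\quad\sigma=32\ln(1/\kappa),\quad J=\lceil\log K\rceil,\quad k=\lfloor\sqrt{2L}\rfloor-C_2.$$

Let $W$ be the least power of two that is at least $2(K+\sigma+1)$. Then $W=\Theta(\sqrt L)$. The constants in Steps 2 and 3 do not depend on $\tau$ or $C_1$.

**Step 1: the target.** Define

$$f(x)=\theta\Big[1-\big(1+(2^{k+1}-1)x\big)\prod_{i=0}^k(1-2^ix)\Big].$$

This polynomial is divisible by $x^2$. It equals $\theta$ at $1,\frac12,\dots,2^{-k}$, and $|f-\theta|\le2\theta$ on $[0,2^{-k-1}]$. Since $k^2/2\le L-C_2\sqrt{2L}+C_2^2/2$, a sufficiently large $C_2$ gives

$$\|f\|\le\theta\,2^{k^2/2+O(k)}\le\kappa^4.$$

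We will arrange $\Delta(x)\approx xf(x)$ at all $x=2^{-i}$ with $i\ge0$, and $\Delta(x)\approx\theta x$ at $x=2,4,\dots,2^J$.

**Step 2: controls for the points outside $\mathbb D$.** Put $b_J=\tau$, $b_{j-1}=\tau^2b_j^2$ and $\eta_j=\tau b_j$. Then $\tau^2b_j=\tau^{3\cdot2^{J-j}}$. For $1\le j\le J$ we therefore have

$$b_{j-1}=\eta_j^2=\tau\eta_jb_j,\qquad b_j\le\tau,\qquad\eta_jb_j\ge\tau^{6K+1}.\tag{7}$$

For $|\xi_j|\le b_j$, let $E_j(\xi_j)$ be the flag set with

$$r=1,\qquad|V_1|=\eta_j\kappa^{16}2^{D-j},\qquad N=\lfloor(\sigma+\xi_j)2^{D-j}\rfloor.$$

Note that $\kappa^{16}=e^{-\sigma/2}$. At $x=2^j$, Lemma 5.2(a) applies with $\zeta\le2\eta_j$ and gives

$$\Lambda_{E_j(\xi_j)}(2^j)-\Lambda_{E_j(0)}(2^j)=\eta_j\xi_j/2+O(\eta_jb_j^2+\eta_j^2+\kappa^4).\tag{8}$$

For complex $|x|\le\frac34\cdot2^j$, it applies with $\zeta=O(e^{-\sigma/8})$ and gives

$$\Lambda_{E_j(\xi_j)}(x)=O(\kappa^4).\tag{9}$$

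This last disc contains $\mathbb D$ and all the points $2^l$ with $l<j$.

**Step 3: a self-map of the parameter box.** Take $\Gamma(c)$ from Lemma 5.3 with $r=K$. For $(c,\xi)$ in the box $\mathcal B=[-\kappa^3,\kappa^3]^K\times\prod_{j=1}^J[-b_j,b_j]$, let

$$\Sigma(c,\xi)=\Gamma(c)\oplus E_1(\xi_1)\oplus\dots\oplus E_J(\xi_J).$$

This set has at most $(K+\sigma+1)2^D$ points. Take $\Sigma=\Sigma(0,0)$ and $\tilde\Sigma=\Sigma(c,\xi)$. The function $g=(xf-\Delta)/x^2$ is admissible. Define $\Phi(c,\xi)=(c',\xi')$ by

$$c'=c+\mathcal I(g),\qquad\xi_j'=\xi_j-\frac2{\eta_j}\big(\Delta(2^j)-\theta2^j\big).$$

We show that $\Phi$ maps $\mathcal B$ into itself. By Lemma 5.3, (9) and Step 1, we have $\|g+g_c\|\le C^K\kappa^4$. Since $c'=\mathcal I(g+g_c)$, Lemma 5.4 gives $\|c'\|_\infty\le C^K\kappa^4\le\kappa^3$ for large $C_1$. Also $\|g\|\le1$.

Next consider the contribution of each summand to $\Delta(2^j)$.

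- The summand $E_j$ contributes (8).
- The summands $E_l$ with $l>j$ contribute $O(J\kappa^4)$, by (9).
- The summands $E_l$ with $l<j$ contribute at most $4\sum_{l<j}2^{j-l}b_l+o(1)=O(b_{j-1})$ in modulus, by Lemma 5.2(b).
- The summand $\Gamma$ contributes at most $C^K\kappa$ in modulus, by Lemmas 5.2(b) and 5.3.

Lemma 5.2(b) applies because every summand has $|V_1|z\le\kappa^22^J\le1/4$ when $x\le2^J$. Also $\theta2^J\le\kappa$ for small $\varepsilon$. Using (7), we obtain

$$\left|\Delta(2^j)-\theta2^j-\eta_j\xi_j/2\right|\le C\tau\,\eta_jb_j+C^K\kappa\le\eta_jb_j/2,$$

by choosing first $\tau$ small and then $C_1$ large. Hence $|\xi_j'|\le b_j$.

**Step 4: an approximate fixed point.** The floors make $\Phi$ discontinuous. However, sufficiently close parameter vectors give sets that differ in only $O(K)$ points. By Lemma 5.2(b), their values of $\Delta$ at $2^{1-K},\dots,2^J$ differ by $o(1)$, uniformly over $\mathcal B$. The map $\Phi$ is an affine function of $(c,\xi)$ and these values, with coefficients independent of $D$.

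Thus $\Phi$ varies by $o(1)$ on each simplex of a sufficiently fine triangulation of $\mathcal B$. Interpolating its vertex values linearly gives a continuous self-map of $\mathcal B$, which has a fixed point by Brouwer's theorem. We use this point to define $\tilde\Sigma$.

There $\Phi(c,\xi)-(c,\xi)=o(1)$. That is, $\mathcal I(g)=o(1)$ and $\Delta(2^j)=\theta2^j+o(1)$ for $1\le j\le J$. By Lemma 5.4, $|\Delta(x)-xf(x)|\le2\varepsilon^7x^3$ at every $x=2^{-i}$ with $i\ge0$. By (4) and Step 1, every power of two $x$ satisfies

$$|\alpha(x)|\le\varepsilon^6x\quad\text{if }2^{-k}\le x\le2^J,\qquad|\alpha(x)|\le3\theta x\quad\text{if }x<2^{-k}.\tag{10}$$

**Step 5: the distance.** By the independent summands, the levels with $x\ge2^J$ have total probability at most $e^{-W2^J/2}\le e^{-K^2}\le\varepsilon^9$ under either set.

At any other level, (5) and $G(2x)\le G(x)$ give $|\tilde p-p|\le2G(x)\,(|\alpha(x)|+|\alpha(2x)|)$. By (6),

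$$\frac{(\tilde p-p)^2}p=O\left(\frac{\alpha(x)^2+\alpha(2x)^2}{\min\{1,Wx\}}\right).$$

Sum over the levels, using (10) and $W\le2^k$. This yields

$$d=O\big(\varepsilon^9+\theta^22^{-k}/W\big)=O(\varepsilon^2W2^{-k})=O\big(\varepsilon^2\sqrt L\,2^{-\sqrt{2L}}\big).\qquad∎$$

### A.6 Proof of Proposition 5.5 for $T=2$

Let $q=\lceil2\log L\rceil$, $W=2^q$, $h=\lfloor\sqrt L/10\rfloor$ and $k=h-q=\Theta(\sqrt L)$. Define

$$v_i=0\quad(i\le q),\qquad v_i=(i-q)/k\quad(q\le i\le h),\qquad v_i=1\quad(i\ge h).$$

**Step 1: the target.** For $0\le i\le h$, put

$$\ell_i(x)=\big(1+a_i(2^ix-1)\big)(2^ix)^2\prod_{\substack{0\le l\le h\\ l\ne i}}\left(\frac{x-2^{-l}}{2^{-i}-2^{-l}}\right)^2,\qquad a_i=-\frac32-\sum_{\substack{0\le l\le h\\ l\ne i}}\frac2{1-2^{i-l}}.$$

At $x=2^{-i}$ we have $\ell_i=2x\ell_i'=1$. At the other points $2^{-l}$, both $\ell_i$ and $\ell_i'$ vanish. Also $|a_i|=O(1+h-i)$. The polynomial $f=\theta\sum_{i=0}^h(1-v_i)\ell_i$ is divisible by $x^2$ and satisfies

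$$f(x)=2xf'(x)=\theta(1-v_i)\qquad(x=2^{-i},\ 0\le i\le h).\tag{11}$$

Now let $x$ be complex with $|x|\le2^{-h}$. The fraction indexed by $l$ in the product has modulus at most $2/(2^{l-i}-1)$ if $l>i$, and at most $(1+2^{l-i})/(1-2^{l-i})$ if $l<i$. The product of these bounds is $O(1)$, so $|\ell_i(x)|=O((1+h-i)4^{i-h})$. Since $1-v_i\le(h-i)/k$, we get $|f|=O(\theta/k)$ on this disc. The maximum principle for $f/x^2$ and Cauchy's estimate then give

$$|f(x)|+|xf'(x)|=O(\theta\,4^{h-i}/k)\qquad(x=2^{-i},\ i>h).\tag{12}$$

Finally, $|2^{-i}-2^{-l}|\ge2^{-h}$ in every denominator. Hence $\|f\|\le\theta\,2^{2h^2+O(h)}\le\varepsilon^{0.95}$.

**Step 2: the sets.** Let $\kappa$ be a power of two in $[\varepsilon^{0.3},2\varepsilon^{0.3})$, and let $c=\mathcal I(f/x)$ with $r=2K$. For small $\varepsilon$, any factor $C^K$ is below $\varepsilon^{-0.01}$. So $\|c\|_\infty\le\kappa^3$ and $C^K\kappa^4\le\varepsilon^{1.1}$.

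Take $\Sigma=\Gamma(0)$ and $\tilde\Sigma=\Gamma(c)$. Apply Lemma 5.3, Cauchy's estimate in $y$, and Lemma 5.4. At every $x=2^{-i}$ with $i\ge0$, they give

$$\Delta(x,0)=xf(x)+O(\varepsilon^{1.1}x^3),\qquad\partial_y\Delta(x,0)=-2x^2f'(x)+O(\varepsilon^{1.1}x^3).$$

Combining this with (4), (11) and (12), we obtain

$$\alpha(x)=-\theta x\,(v_i+O(\omega_i)),\qquad\beta(x)=\theta x\,(v_i+O(\omega_i)),\tag{13}$$

where $\omega_i=\varepsilon^{0.1}2^{-i}/W+\mathbf 1[i>h]\,4^{h-i}/k$.

**Step 3: the distance.** By definition, $\tilde G=e^\alpha G$ and $\tilde H=e^\alpha(H+\beta G)$. We split the levels $x=2^{-i}$ into three ranges.

*Levels with $i\le0$.* At $x=1$, each independent summand has a binomial count with mean at least $W/2$. These levels therefore have total probability $e^{-\Omega(W)}\le\varepsilon^3$ under either set.

*Levels with $1\le i\le q$.* Here $\mu\ge1$, and $\alpha,\beta=O(\varepsilon^{1.1})$ at both $x$ and $2x$. Nonnegativity in (5) gives $G(2x)\le G(x)$ and $H(2x)\le2\min\{G(x),H(x)\}$. By (6), we also have $G(x)\le2H(x)$, $p(m,0)=\Omega(G(x))$ and $p(m,1)=\Omega(H(x))$. Hence $|\tilde p-p|=O(\varepsilon^{1.1}p)$, and these levels contribute $O(\varepsilon^{2.2})$ in total.

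*Levels with $i>q$.* Here $\mu=2^{q-i}\le1/2$, so $G(x)\ge1/2$. By (6), $p(m,j)=\Omega(\mu^2)$ for $j=0,1$. At both $x$ and $2x$ we have $G=1-O(\mu)$, $H=O(\mu)$ and $\alpha=O(\varepsilon\mu)$. Thus

$$\tilde G-G=\alpha+O(\mu|\alpha|),\qquad\tilde H-H=\beta+O(\mu|\alpha|+\mu|\beta|).$$

Substitute these and (13) into (5). The leading term of $\tilde p(m,1)-p(m,1)$ is $\theta x(v_i-v_{i-1})$, and that of $\tilde p(m,0)-p(m,0)$ is its negative. Since $\theta x\le4\varepsilon\mu$, both differences are

$$O\Big(\varepsilon\mu\big(v_i-v_{i-1}+\mu v_i+\omega_i+\omega_{i-1}\big)\Big).$$

Now $\sum_i(v_i-v_{i-1})^2=1/k$, while $\sum_{i>q}4^{q-i}v_i^2$ and $\sum_{i\ge0}\omega_i^2$ are $O(1/k^2)$. These levels therefore contribute $O(\varepsilon^2/k)$.

Altogether, $d=O(\varepsilon^2/\sqrt L)$. ∎

### A.7 Proof of Proposition 5.6

Take affinely independent sets of sizes $N\ge\max\{2T,1/\varepsilon\}$ and $\tilde N=\lceil(1+3\varepsilon)N\rceil$. A run on such a set can be generated as follows. Give each point an independent exponential variable of rate one, and put the point in the cell at level $m\ge1$ if its variable is at most $-\ln(1-2^{-m})$.

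The transcript is a function of the $T$ smallest variables. Their successive gaps, starting from zero, are independent exponentials. The rates are $N-j$ for the first set and $\tilde N-j$ for the second, where $0\le j<T$. Corresponding rates have ratio $\rho\le1+8\varepsilon$.

Two exponential distributions with rate ratio $\rho$ have affinity $1/\cosh(\frac12\ln\rho)\ge e^{-8\varepsilon^2}$. Affinity is multiplicative over independent coordinates and does not decrease under taking functions. So the transcripts have affinity at least $e^{-8T\varepsilon^2}$. The first inequality in (2) gives $e^{-8tT\varepsilon^2}\le2\sqrt\delta$, which is the claim. ∎
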